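# Least-Square Regression with ℓ¹-Regularizer Selects Its Centers by Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many samples ℓ¹-regularized kernel regression keeps, where they lie, and what error results. For a broad class of smooth kernels, the number of nonzero coefficients is asymptotic to an eigenvalue count, and the choice λ = 1/m attains the minimax error with the exact constant. For Gaussian kernels, integrable inverse multiquadrics and other convolution kernels, the selected samples are distributed like the ridge leverage scores. Their distribution is asymptotically independent of both the marginal distribution and the regression function.

## 1 Introduction

This paper studies which samples are kept by least-square regression with an ℓ¹-regularizer. The main result is an asymptotic law for their number and location, together with the exact learning rate.

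Let $X\subset\mathbb R^n$ be compact and let ρ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$, regression function $f_\rho(x)=\mathbb E(y|x)$ and conditional variance $\sigma^2(x)$. For a kernel $K$ write $K_t=K(\cdot,t)$ and $L_Kg=\int K_t\,g(t)\,d\rho_X(t)$. Given independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the algorithm returns $f_{\mathbf z,\lambda}=\sum_i\alpha_iK_{x_i}$, where α minimizes

$$\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^m\alpha_jK(x_i,x_j)-y_i\Big)^2+\lambda\sum_{j=1}^m|\alpha_j|.\tag{1.1}$$

We put $S=\{i:\alpha_i\ne0\}$ and call the points $x_i$, $i\in S$, the *centers*.

The scheme is used in the hope that $S$ is small, but its theory has mostly concerned the error. For $C^\infty$ kernels the rate $m^{-1/2+\epsilon}$ is proved in [1], improving on [2]. Further upper bounds of power type are given in [3, 4, 5]. The sparsity theorem of [5] applies to the nonconvex $\ell^q$ penalties with $q<1$.

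For the Lasso in general, $\mathbb E|S|$ is identified with the degrees of freedom in [6], and the fluctuations of $|S|$ are studied in [7]. The usual bounds on $|S|$, such as [8], require restricted eigenvalue conditions that smooth kernel matrices violate. For the related problem of fitting Gaussian mixtures on the line, [9] bounds the number of atoms by $O(\log m)$. None of these results locates the centers.

We keep the two geometric assumptions of [1], and add an upper mass bound and a condition on the noise.

**Definition 1.** *$X$ satisfies an interior cone condition if each of its points is the vertex of a cone contained in $X$ and congruent to one fixed bounded convex circular cone with nonempty interior.*

**Definition 2.** *The measure ρ is nondegenerate if there are positive constants such that, for all $x\in X$, $0<r\le1$ and $\omega\in\mathbb R$,*

$$C_\tau r^\tau\le\rho_X(B(x,r))\le C'r^{\tau'},\tag{1.2}$$

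$$\mathbb E(|y|^3\,|\,x)\le M^3,\qquad|\mathbb E(e^{i\omega y}|x)|\le e^{-c_0\min\{\omega^2,1\}}.\tag{1.3}$$

The lower bound in (1.2) is condition $L_\tau$ of [1]. Condition (1.3) allows Gaussian, uniform and heteroscedastic noise, and it implies $2c_0\le\sigma^2(x)\le M^2$. Here is a special case of our results.

**Theorem 1.** *Let $X$ satisfy an interior cone condition, let ρ be nondegenerate with constant $\sigma^2$, and let $f_\rho$ lie in the range of $L_K$. Let $K$ be a Gaussian kernel, an inverse multiquadric $(1+|x-t|^2)^{-\upsilon}$ with $\upsilon>n/2$, or the convolution kernel with Fourier transform $e^{-|\omega|^\gamma}$, $0<\gamma<1$. Take $\lambda=1/m$. There are integers $N=N_m$ and probability measures $\nu_m$, depending only on $K$, $X$ and $m$, such that in probability*

$$\frac{|S|}N\to1,\qquad\frac mN\|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\to\sigma^2,\qquad\frac1{|S|}\sum_{i\in S}g(x_i)-\int g\,d\nu_m\to0$$

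*for every $g\in C(X)$. For the third kernel, $\nu_m$ tends to the uniform distribution on $X$. For the Gaussian kernel, $N\sim\frac1{n!}\big(\frac{\log m}{2\log\log m}\big)^n$ and $\nu_m$ is the pluripotential equilibrium measure $\mu_X$ of $X$.*

The measure $\mu_X$ is the limit distribution of the Fekete points of $X$ [11]. On an interval it is the arcsine law. So, to first order, the centers follow neither the density of the data nor the features of the target.

## 2 Main Result

As in [1], let $\mathcal H_0$ be the space of sums $f=\sum_j\alpha_jK_{t_j}$ with $t_j\in X$, normed by the infimum $\|f\|$ of $\sum|\alpha_j|$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. We use the approximation condition of [1]: for some $q\in(0,1]$,

$$\inf_{f\in\mathcal H_0}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|\}\le c_q\lambda^q,\qquad\forall\lambda>0.\tag{2.1}$$

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Let $\mu_1\ge\mu_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of its integral operator with respect to *Lebesgue* measure on $X$. Put $\mathcal N(\ell)=\#\{j:\mu_j>e^{-\ell}\}$, and denote by $\mathcal P_k$ the polynomials of degree at most $k$.

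**Definition 3.** *$K$ is regular if the following hold for some $C,p_0>0$ and $c_1\in(0,1]$.*

- *(K1) For all $k$, each $f\in\mathcal H_K$ is within $C\exp(-k^{c_1})\|f\|_K$ of $\mathcal P_k$ in $C(X)$.*
- *(K2) If $t_1,\dots,t_k\in X$ have mutual distances at least $\delta\in(0,\frac12]$, the eigenvalues of $(K(t_i,t_j))$ are at least $\delta^{Ck}$.*
- *(K3) $\mathcal N(c\ell)/\mathcal N(\ell)\to c^{p_0}$ as $\ell\to\infty$, for each $c>0$.*

**Definition 4.** *$K$ has order $\gamma\in(0,1]$ if $K(x,t)=\int e^{i\omega\cdot(x-t)-\varphi(\omega)}d\omega$, where φ is real, even and continuous, $\varphi(\omega)/|\omega|^\gamma\to b>0$ as $|\omega|\to\infty$, and outside some ball φ is smooth with $|\partial^\beta\varphi(\omega)|\le C_\beta|\omega|^{1-|\beta|}$ for all β.*

The inverse multiquadrics of Theorem 1 have order 1, by the asymptotic expansion of the Bessel function in their Fourier transform. The next proposition is proved in the appendix.

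**Proposition 1.** *Let $X$ satisfy an interior cone condition. Gaussian kernels and kernels of order γ are regular. In the first case $\mathcal N(\ell)\sim(\ell/\log\ell)^n/n!$, and in the second $\mathcal N(\ell)\sim c\,\ell^{n/\gamma}$ with $c>0$. If $\gamma<1$, then $\mathcal N(\ell)^{-1}\sum_{j\le\mathcal N(\ell)}e_j^2\,dx$ tends weakly to the uniform distribution on $X$.*

Let $A=(K(x_i,x_j))_{i,j=1}^m$ and define

$$e^{-\ell}=\tfrac12\lambda\sqrt m,\qquad N=\mathcal N(\ell),\qquad\pi_i=\big[A(A+me^{-\ell}I)^{-1}\big]_{ii}.\tag{2.2}$$

The $\pi_i$ are ridge leverage scores, which are used to sample centers in Nyström methods [10]. They do not involve the outputs $y_i$.

**Theorem 2.** *Suppose $X$ satisfies an interior cone condition, ρ is nondegenerate, $K$ is regular and (2.1) holds. Take $\lambda=m^{-\theta}$ with $\theta\ge1/q$. Then*

$$|S|=N+o_P(N),\qquad m\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=\sum_{i=1}^m\pi_i\sigma^2(x_i)+o_P(N),$$

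*and $\sum_i\pi_i=N+o_P(N)$.*

Our main theorem says that the algorithm carries out leverage score selection by itself.

**Theorem 3.** *In the setting of Theorem 2, suppose that $K$ has order γ or is Gaussian. Put $\nu_m=N^{-1}\sum_{j\le N}e_j^2\,dx$ in the first case and $\nu_m=\mu_X$ in the second. Then for every $g\in C(X)$,*

$$\sum_{i\in S}g(x_i)=\sum_{i=1}^m\pi_ig(x_i)+o_P(N)=N\int g\,d\nu_m+o_P(N).$$

For $q=1$ these laws cover the optimal choice of λ, and the larger powers of $m$ that they exclude are suboptimal.

**Theorem 4.** *Let $X,\rho_X,K$ be as in Theorem 2 and let the noise be Gaussian with constant variance $\sigma^2$. Let $\mathcal B$ be the closure in $C(X)$ of the unit ball of $\mathcal H_0$, let $N$ correspond to $\lambda=1/m$, and let $\eta>0$.*

*(i) We have $\sup_{f_\rho\in\mathcal B}\mathbb P\{m\|f_{\mathbf z,1/m}-f_\rho\|_\rho^2\ge(1+\eta)\sigma^2N\}\to0$, whereas every estimator $\tilde f$ satisfies $\sup_{f_\rho\in\mathcal B}\mathbb P\{m\|\tilde f-f_\rho\|_\rho^2\ge(1-\eta)\sigma^2N\}\to1$.*

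*(ii) If $\lambda=m^{-\theta}$ and $0<\theta<\theta'<1$, then $\sup_{f_\rho\in\mathcal B}\mathbb P\{\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge m^{-\theta'}\}\to1$.*

**Remark 1.** The main new step is Proposition 4: noise forces the centers to form a sampling set in the norm of $\mathcal H_K$. The formula for the derivative of the Lasso fit is known [6], and deducing equidistribution from weighted determinants is an idea taken from [11]. The results are asymptotic. They do not cover indefinite kernels or lattice-valued outputs.

## 3 Estimates for the Kernel Matrix

Throughout, $m$ is large and $C,c$ are positive constants independent of $m$. An event is *likely* if its probability tends to 1. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the norm of $C(X)$, and $\|\cdot\|_{dx}$, $\|\cdot\|_{\mathbf x}$ for the $L^2$ norms of Lebesgue measure on $X$ and of the empirical measure.

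Note that $\ell\asymp\log m$, $N\to\infty$ and $N\le\ell^C$. The letter ε stands for any quantity that is $O(e^{-cN\ell^2})$. Such a quantity absorbs factors $e^{CN\ell}$, and in particular powers of $m$. Set

$$u=\ell^{3/4},\qquad D=\lceil(N\ell^3)^{1/c_1}\rceil.$$

**Lemma 1.** *For $p\in\mathcal P_k$, $k\ge1$, we have $\|\partial_ip\|_\infty\le Ck^2\|p\|_\infty$, and $|p|\ge\|p\|_\infty/2$ on a ball of radius $c/k^2$ centered in $X$. Hence $\|p\|_\infty\le Ck^\tau\|p\|_\rho$ and $\|p\|_\infty\le Ck^n\|p\|_{dx}$.*

*Proof.* The first claim is Markov's inequality for convex bodies [16], applied to the cones. Iterating it in Taylor's formula at a maximum point $x_0$ of $|p|$ gives $|p(x)-p(x_0)|\le(e^{Ck^2|x-x_0|}-1)\|p\|_\infty$. The rest follows by integrating over the ball. □

Fix $L$, a power of ℓ, so large that $D\le L$, $\dim\mathcal P_D\le L$, and on $\mathcal P_D$

$$\|\partial_ip\|_\infty\le L\|p\|_\infty,\qquad2\|p\|_\infty^2\le L\min\{\|p\|_\rho^2,\|p\|_{dx}^2\}.$$

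**Lemma 2.** *It is likely that $|x_i-x_j|\ge m^{-3/\tau'}$ for all $i\ne j$, and that for all $p\in\mathcal P_D$*

$$\big|\|p\|_{\mathbf x}^2-\|p\|_\rho^2\big|\le m^{-1/4}\|p\|_\rho^2,\qquad\|p\|_\infty\le2\max_i|p(x_i)|.\tag{3.1}$$

*Proof.* Separation follows from (1.2) and a union bound. The empirical Gram matrix $G$ of a $\rho_X$-orthonormal basis of $\mathcal P_D$ satisfies $\mathbb E\|G-I\|_{HS}^2\le L^2/m$, which gives the first inequality. A union bound over a net shows that every ball of radius $c/D^2$ centered in $X$ likely contains a sample point. Lemma 1 then gives the second inequality. □

We work on this event from now on. By (K1), for $f\in\mathcal H_K$ and $*\in\{\rho,dx,\mathbf x\}$,

$$\|f\|_\infty\le\sqrt L\|f\|_*+\varepsilon\|f\|_K,\qquad\big|\|f\|_{\mathbf x}-\|f\|_\rho\big|\le m^{-1/4}\|f\|_\rho+\varepsilon\|f\|_K.\tag{3.2}$$

For the kernels of Theorem 3, write $f=p_D+\sum_{k\ge D}(p_{k+1}-p_k)$ with the approximants of (K1), and apply Markov's inequality to each term. This gives

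$$\|\partial^\beta f\|_\infty\le L^{|\beta|+1}\|f\|_{\mathbf x}+\varepsilon\|f\|_K,\qquad|\beta|\le\ell.\tag{3.3}$$

Let $B=e^\ell A/m$, with eigenvalues $s_1\ge\dots\ge s_m>0$ and orthonormal eigenvectors $v_j$. Let $P_+,P_0,P_-$ be its spectral projections for $(e^u,\infty)$, $(e^{-u},e^u]$ and $(0,e^{-u}]$. Put $N_1=\operatorname{rank}P_+$ and $N_2=\operatorname{rank}(P_++P_0)$. Let $R_k$ be the orthogonal projection of $\mathbb R^m$ onto the sample vectors of $\mathcal P_k$. By (3.1) and (K1),

$$(R_D)_{ii}\le L/m,\qquad\|B(I-R_D)\|\le\varepsilon.\tag{3.4}$$

By (K2), every $a\in\mathbb R^m$ with at most $3N$ nonzero entries satisfies

$$a^TBa\ge e^{-CN\ell}|a|^2.\tag{3.5}$$

**Proposition 2.** *If $\ell'\asymp\ell$, both $L_K$ and $A/m$ have $(1+o(1))\mathcal N(\ell')$ eigenvalues above $e^{-\ell'}$. Moreover*

$$N_1\sim N_2\sim N,\qquad\sum_{j>N_2}s_j\le e^{-u/2},\qquad\sum_i|\pi_i-(P_+)_{ii}|=o(N).$$

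*Proof.* By (3.2), each of the three quadratic forms $\|f\|_*^2$ on $\mathcal H_K$ is at most $CL$ times any other, plus $\varepsilon\|f\|_K^2$. The min-max principle and (K3) give the counts. By (3.4), at most $L$ of the $s_j$ exceed ε, which gives the tail bound. Finally, the trace norm of $B(I+B)^{-1}-P_+$ is at most $N_1e^{-u}+(N_2-N_1)+e^{-u/2}$. □

## 4 Error and Sparsity under Gaussian Noise

In this section and the next we condition on $\mathbf x$ and assume $\mathbf y=\mathbf f+\xi$. Here $\mathbf f=(f_\rho(x_i))_i$, and ξ is centered Gaussian with covariance $\Sigma=\operatorname{diag}(\sigma^2(x_i))$. Section 6 removes this assumption.

In the variable $a=me^{-\ell}\alpha$, problem (1.1) is the minimization of

$$\tfrac12|\mathbf y-Ba|^2+\Omega(a),\qquad\Omega(a)=m^{-1/2}\sum|a_i|.$$

Its unique solution $\hat a$ and the residual $r=\mathbf y-B\hat a$ are characterized by

$$\sqrt m(Br)_i=\operatorname{sign}\hat a_i\quad(i\in S),\qquad\sqrt m|(Br)_i|\le1\quad(i\notin S).\tag{4.1}$$

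In particular $|Br|\le1$. Let $B_S$ consist of the columns indexed by $S$. On the convex set of those $\mathbf y$ that produce a given $S$ and sign vector ι,

$$\hat a_S=(B_S^TB_S)^{-1}(B_S^T\mathbf y-\iota/\sqrt m).\tag{4.2}$$

Thus $\mathbf y\mapsto B\hat a$ is continuous and piecewise affine, and its linear part is the orthogonal projection $H$ onto the range of $B_S$.

We construct a comparison vector by the norming set method [17]. Since $m\lambda^q\le1$, condition (2.1) provides $f_\lambda=\sum\alpha_j'K_{t_j}$ with $\|f_\lambda-f_\rho\|_\rho^2+\lambda\sum|\alpha_j'|\le C/m$. By (3.1) and the Hahn–Banach theorem, for each $t\in X$ there are $c_i(t)$ with $\sum|c_i(t)|\le2$ and $p(t)=\sum c_i(t)p(x_i)$ on $\mathcal P_D$. By (K1), $\|K_t-\sum c_i(t)K_{x_i}\|_\infty\le\varepsilon$.

Substituting these sums into $f_\lambda$ gives a function $f^*$ whose rescaled coefficient vector $a^*$ depends only on $\mathbf x$. With $\zeta=Ba^*-\mathbf f$,

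$$\Omega(a^*)\le C,\qquad m\|f^*-f_\rho\|_\rho^2\le C,\qquad|\zeta|^2\le\sqrt N.\tag{4.3}$$

The last inequality is likely because $\mathbb E\,m\|f_\lambda-f_\rho\|_{\mathbf x}^2\le C$, and we assume it as well.

**Proposition 3.** *We have $|B(\hat a-a^*)-P_+\xi|^2+\Omega(\hat a)=o_P(N)$, and the error formula of Theorem 2 holds.*

*Proof.* Put $z=B(\hat a-a^*)$ and $z'=(I-P_+)z$, so that $r=\xi-\zeta-z$. By (4.1),

$$\Omega(\hat a)-\Omega(a^*)\le\langle r,z\rangle=\langle P_+r,P_+z\rangle+\langle P_0\xi-\zeta,z'\rangle+\langle BP_-\xi,\hat a-a^*\rangle-|z'|^2.$$

Since $|P_+r|\le e^{-u}$, the first term is at most $e^{-u}|P_+(\xi-\zeta)|=o_P(1)$. By (3.4) and Proposition 2,

$$\sqrt m\max_i|(BP_-\xi)_i|\le\sqrt L|BP_-\xi|+\varepsilon|\xi|=o_P(1).$$

So the third term is likely at most $(\Omega(\hat a)+\Omega(a^*))/2$. It follows that, likely,

$$|z'|^2+\Omega(\hat a)\le(|P_0\xi|+|\zeta|)^2+3\Omega(a^*)+1.$$

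The right side is $o_P(N)$ because $\operatorname{rank}P_0=o(N)$. As $P_+z=P_+(\xi-\zeta-r)$, the first claim follows.

The variable $|P_+\xi|^2$ has mean $\sum_i(P_+)_{ii}\sigma^2(x_i)$ and variance $O(N)$. By (3.2), $\sqrt m\|f_{\mathbf z,\lambda}-f^*\|_\rho=(1+o(1))|z|+o_P(1)$. Now use (4.3) and Proposition 2. □

Write $H_{jl}=\langle v_j,Hv_l\rangle$. The next lemma bounds these derivatives by the sizes of the ranges of monotone maps.

**Lemma 3.** *Suppose $|\langle v_l,B\hat a\rangle|\le\Delta_l$ on an event $E$. Then for $j\ne l$,*

$$\mathbb E(1-H_{jj})\le C/s_j,\qquad\mathbb E\,1_EH_{ll}\le C\Delta_l,\qquad\mathbb E\,1_EH_{jl}^2\le C\Delta_l/s_j.$$

*Proof.* The conditional density of $\mathbf y$ on any line or plane is bounded by a constant. On a line in direction $v_j$, the function $\langle v_j,r\rangle$ is nondecreasing with derivative $1-H_{jj}$, and its modulus is at most $1/s_j$. This gives the first bound. The second follows in the same way from $\langle v_l,B\hat a\rangle$.

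On a plane with directions $v_j,v_l$, consider the map $F=(\langle v_j,r\rangle,\langle v_l,B\hat a\rangle)$. On each piece

$$\nabla F=\begin{pmatrix}1-H_{jj}&-H_{jl}\\H_{jl}&H_{ll}\end{pmatrix},\qquad\det\nabla F\ge H_{jl}^2.$$

The symmetric part is positive semidefinite, so $\langle F(p)-F(p'),p-p'\rangle\ge0$ for all $p,p'$.

Let $p$ be interior to a piece on which $\nabla F$ is invertible, and suppose $F(p')=F(p)$. Then $\langle\nabla F\,v,p-p'+v\rangle\ge0$ for all small $v$, which forces $p'=p$. Thus $F$ is injective on the set of such points. The integral of $1_E\det\nabla F$ over the plane is therefore at most the area of the image of $E$, which is at most $4\Delta_l/s_j$. □

Let $T_{\mathbf x}$ be the positive operator on $\mathcal H_K$ with $\langle T_{\mathbf x}f,f\rangle_K=\|f\|_{\mathbf x}^2$. Denote its spectral projections for $(e^{u-\ell},\infty)$ and $[0,e^{-u-\ell}]$ by $\Pi_+$ and $\Pi_-$. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{K_{x_i}:i\in S\}$.

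**Proposition 4.** *It is likely that $N_1\le|S|\le N_2$ and*

$$\|\Pi_Sf\|_K\ge L^{-4}\|f\|_K\qquad\text{for all }f\in\operatorname{ran}\Pi_+.\tag{4.4}$$

*Proof.* The event $E=\{\Omega(\hat a)\le N\}$ is likely. Put $s_*=\exp(-N\ell^{3/2})$ and $J=\#\{l:s_l>s_*\}$. By (3.4), $J\le L$, and for $l\le J$ the entries of $v_l=Bv_l/s_l$ have modulus at most $2\sqrt{L/m}$. So Lemma 3 applies with $\Delta_l=L^2s_l$ for $l\le J$, and with $\Delta_l=\sqrt mNs_*$ for $l>J$. By Markov's inequality it is likely that

$$\sum_{j\le N_1}s_j(1-H_{jj})\le L^2,\qquad\sum_{l>N_2}H_{ll}<1,\qquad\sum_{j\le N_1,\ l\le J}\frac{s_j}{s_l}H_{jl}^2\le L^5.\tag{4.5}$$

Since $|S|=\operatorname{tr}H$ is an integer and $L^2e^{-u}<1$, the first two bounds give $N_1\le|S|\le N_2$.

For $v\in\operatorname{ran}P_+$ put $z=B^{-1/2}HB^{1/2}v$. Then $z=B^{1/2}a$ for some $a$ supported on $S$. By (4.5), the component of $z$ in the span of $v_1,\dots,v_J$ has norm at most $L^{5/2}|v|$. By (3.5), the remaining component has squared norm at most $s_*|a|^2\le|z|^2/2$. Hence $|z|\le L^3|v|$. Also

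$$|\langle v,v-z\rangle|\le|B^{-1/2}v|\,|(I-H)B^{1/2}v|\le Le^{-u/2}|v|^2.$$

So the projection of $v$ onto $B^{1/2}\mathbb R^S$ has norm at least $\langle v,z\rangle/|z|\ge L^{-4}|v|$. The isometry $A^{1/2}a\mapsto\sum a_iK_{x_i}$ carries $\operatorname{ran}P_+$ to $\operatorname{ran}\Pi_+$ and $B^{1/2}\mathbb R^S$ to $\operatorname{ran}\Pi_S$. This proves (4.4). □

## 5 Location of the Centers

### 5.1 Kernels of order γ

We realize $\mathcal H_K$ on all of $\mathbb R^n$, as the functions $f=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ with $\|f\|_K^2=\int|\hat f|^2e^\varphi<\infty$, and complexify when convenient. Since $|\varphi(\omega)-\varphi(\omega-\nu)|\le C(1+|\nu|)$, multiplication by $e^{i\nu\cdot x}$ is an operator $M_\nu$ of norm at most $e^{C(1+|\nu|)}$. Its adjoint is

$$M_\nu^*f=e^{-i\nu\cdot x}\,\Theta_\nu(-i\partial)f,\qquad\Theta_\nu(\omega)=e^{\varphi(\omega)-\varphi(\omega-\nu)}.\tag{5.1}$$

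Fix a real trigonometric polynomial $h$, and let $M_h$ denote multiplication by $h$.

**Lemma 4.** *Fix $\Gamma,p>0$. Uniformly for $0\le t\le\Gamma\log\ell$, the operator $\Pi_-e^{tM_h}\Pi_+$ is the sum of an operator of rank $o(N)$ and one of norm $O(\ell^{-p})$.*

*Proof.* We treat the adjoint. Expand $e^{th}=\sum c_\nu e^{i\nu\cdot x}$. For each fixed $C_1$ we have $\sum|c_\nu|e^{C_1|\nu|}\le e^{Ct}$. So for $C_2$ large, the terms with $|\nu|>C_2\log\ell$ contribute an operator of norm $O(\ell^{-p})$.

Consider a remaining ν. Put $d=\ell^{1/\gamma}$, so that $N\asymp d^n$, and put $d_0=d\ell^{-1/4}$. Take a smooth cutoff χ that equals 1 near the origin and is supported in the unit ball. By Definition 4, the function $\tilde\Theta=\Theta_\nu\cdot(1-\chi(\cdot/d_0))$ satisfies $|\partial^\beta\tilde\Theta|\le C_\beta\ell^Cd_0^{-|\beta|}$, with the exponent $C$ independent of β.

Let $Q=[-C_3d,C_3d]^n$. Jackson's theorem gives a polynomial $P$ of degree $k=\lceil\sqrt\ell\,\rceil$ such that, for every fixed $j$,

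$$\sup_Q|\tilde\Theta-P|\le C_j\ell^C\big(d/(d_0k)\big)^j\le C_j\ell^{C-j/4}.$$

Since $P$ is bounded by $\ell^C$ on the unit cube, its coefficients are at most $C^k$. In (5.1) we split

$$\Theta_\nu=(\tilde\Theta-P)1_Q+P+(\Theta_\nu-P)1_{Q^c}+\Theta_\nu\chi(\cdot/d_0).$$

The four corresponding parts of $M_\nu^*f$ are estimated as follows.

1. The first has $\mathcal H_K$ norm $O(\ell^{-p'})\|f\|_K$ for every $p'$.
2. By (3.3), the second is at most $(CL)^{k+1}\|f\|_{\mathbf x}+\varepsilon\|f\|_K$ on $X$.
3. By Cauchy–Schwarz, the third is at most $\|f\|_K\big(\int_{Q^c}|\Theta_\nu-P|^2e^{-\varphi}\big)^{1/2}$. This is at most $e^{-2\ell}\|f\|_K$ if $C_3$ is large.
4. The fourth has a Fourier transform supported in $|\omega|\le2d_0$, of $L^1$ norm at most $\ell^C\|f\|_K$. Its Taylor polynomial of degree $k'=\lceil d/\sqrt{\log\ell}\,\rceil$ approximates it on $X$ within $\ell^C(Cd_0/k')^{k'}\|f\|_K\le e^{-2\ell}\|f\|_K$.

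Now sum over ν. For $f\in\operatorname{ran}\Pi_-$ we have $\|f\|_{\mathbf x}\le e^{-(\ell+u)/2}\|f\|_K$. Since $k\log L=o(u)$, we obtain $e^{tM_h^*}f=f_1+f_2$ with

$$\|f_1\|_K\le C\ell^{-p}\|f\|_K,\qquad\|f_2-q_f\|_\infty\le e^{-\ell/2}\|f\|_K,$$

where $q_f\in\mathcal P_{k'}$ depends linearly on $f$. The condition $q_f=0$ defines a subspace of $\operatorname{ran}\Pi_-$ of codimension $o(N)$. On it,

$$\|\Pi_+f_2\|_K\le e^{(\ell-u)/2}\|f_2\|_{\mathbf x}\le e^{-u/2}\|f\|_K.\qquad\square$$

**Proposition 5.** *Under Gaussian noise, Theorem 3 holds for kernels of order γ.*

*Proof.* Let $T=\Gamma\log\ell$. For $0\le t\le T$, let $\Pi_t$ be the orthogonal projection onto $e^{tM_h}\operatorname{ran}\Pi_+$. Let $V(t)$ be the factor by which $e^{tM_h}$ multiplies $N_1$-dimensional volume on $\operatorname{ran}\Pi_+$. Differentiating the Gram determinant gives $(\log V)'=\operatorname{tr}(\Pi_tM_h)$.

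Apply Lemma 4 with $p>\Gamma\|M_h\|$. Since $\|e^{tM_h}f\|_K\ge\ell^{-\Gamma\|M_h\|}\|f\|_K$, the operator $\Pi_-$ has norm $o(1)$ on a subspace of codimension $o(N)$ in $\operatorname{ran}\Pi_t$. Therefore

$$\|\Pi_t-\Pi_+\|_{HS}^2=2\operatorname{tr}((I-\Pi_+)\Pi_t)\le2\operatorname{tr}(\Pi_-\Pi_t)+2(N_2-N_1)=o(N).$$

As $\Pi_t-\Pi_+$ has rank $O(N)$, its trace norm is $o(N)$. Hence

$$\log V(T)=T\operatorname{tr}(\Pi_+M_h)+o(TN).\tag{5.2}$$

The kernel of $\Pi_S$ consists of the functions vanishing at the centers, so it is invariant under $M_h$. Thus $\Pi_Se^{TM_h}=e^{TM_S}\Pi_S$, where $M_S$ is the compression of $M_h$ to $\operatorname{ran}\Pi_S$. Its eigenvalues are $h(x_i)$, $i\in S$, because $M_h^*K_x=h(x)K_x$.

By (4.4), $\Pi_S$ multiplies volume on $\operatorname{ran}\Pi_+$ by at least $L^{-4N_1}$. The map $e^{TM_S}$ multiplies every $N_1$-dimensional volume by at least $\det e^{TM_S}/\|e^{TM_S}\|^{|S|-N_1}$. Since an orthogonal projection does not increase volume,

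$$\log V(T)\ge T\sum_{i\in S}h(x_i)-T\|M_h\|(N_2-N_1)-4N_1\log L.$$

Together with (5.2), this shows that it is likely that

$$\sum_{i\in S}h(x_i)\le\operatorname{tr}(\Pi_+M_h)+CN/\Gamma+o(N),$$

with $C$ independent of Γ. As Γ is arbitrary and $h$ may be replaced by $-h$, the sum equals $\operatorname{tr}(\Pi_+M_h)+o_P(N)$.

An eigenfunction $f$ of $T_{\mathbf x}$ with positive eigenvalue satisfies $\langle hf,f\rangle_K/\|f\|_K^2=\langle hf,f\rangle_{\mathbf x}/\|f\|_{\mathbf x}^2$. So

$$\operatorname{tr}(\Pi_+M_h)=\sum_i(P_+)_{ii}h(x_i)=\sum_i\pi_ih(x_i)+o(N).$$

In the same way $\operatorname{tr}(\Pi M_h)=N\int h\,d\nu_m$, where Π is the spectral projection for $(e^{-\ell},\infty)$ of the form $\|f\|_{dx}^2$.

If $\Pi f=0$, then (3.2) gives $\|\Pi_+f\|_K^2\le e^{\ell-u}\|f\|_{\mathbf x}^2\le CLe^{-u}\|f\|_K^2$. Consequently

$$\|\Pi-\Pi_+\|_{HS}^2=N-N_1+2\operatorname{tr}(\Pi_+(I-\Pi))=o(N),$$

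and the two traces differ by $o(N)$. Trigonometric polynomials are dense in $C(X)$, which completes the proof. □

### 5.2 The Gaussian kernel

Here the multiplication operators are unbounded, and a different argument is needed. After a dilation, $K(x,t)=e^{-|x-t|^2/2}$. With $w(x)=e^{-|x|^2/2}$, the functions $wx^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H_K$. Since $X$ contains a cube, the coefficients of $p\in\mathcal P_k$ are at most $C^k\|p\|_\infty$. Thus for $k\ge1$,

$$\|wp\|_K^2\le C^kk!\,\|wp\|_\infty^2\quad(p\in\mathcal P_k),\qquad\|f\|_\infty^2\le\frac{C^k}{k!}\|f\|_K^2\quad(f\perp w\mathcal P_k).\tag{5.3}$$

Now put $d=\ell/\log\ell$, so that $N\sim d^n/n!$.

We use Theorem B of [11] in the following form. Let $\kappa_k$ be the sum of the squares of a $\rho_X$-orthonormal basis of $\mathcal P_k$. If $X$ is not pluripolar and $\|\kappa_k\|_\infty=e^{o(k)}$, then $\kappa_k\,d\rho_X/\dim\mathcal P_k\to\mu_X$ weakly. The cone condition and Lemma 1 verify these hypotheses.

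**Lemma 5.** *We have $N_2-N_1\le Cud^{n-1}$, and $\sum_i(P_+)_{ii}g(x_i)=N\int g\,d\mu_X+o_P(N)$ for every $g\in C(X)$.*

*Proof.* Project the range of $I-\Pi_-$ onto $w\mathcal P_k$ with $k=\lceil2d\rceil$. By (5.3), this gives an $N_2$-dimensional space of polynomials $p$ satisfying $\|wp\|_{\mathbf x}^2\ge\frac14e^{-\ell-u}\|wp\|_K^2$.

Let $j=\lceil u\rceil$. The polynomials in this space that are divisible by the $j$-th power of the first coordinate form a subspace of codimension at most $j(k+1)^{n-1}$. Division by that power reduces $\|wp\|_K^2$ by a factor of at least $j!$, and reduces $\|wp\|_{\mathbf x}^2$ by a factor of at most $C^j$. Since $j!\,C^{-j}>4e^{2u}$, the min-max principle gives $N_1\ge N_2-j(k+1)^{n-1}$.

For the second claim, fix $\eta\in(0,1)$. If $v$ is the sample vector of $wp$ with $\deg p\le(1-\eta/2)d$, then (5.3) gives

$$|(I-P_+)v|^2\le e^uv^TB^{-1}v\le me^{u-\ell}\|wp\|_K^2=o(1)|v|^2.$$

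Approximating $1/w$ by polynomials, we get $\|(I-P_+)R_k\|\to0$ for $k=\lfloor(1-\eta)d\rfloor$. Since $P_+\succeq P_+R_kP_+$, for $0\le g\le1$ we have

$$\sum_i(P_+)_{ii}g(x_i)\ge\sum_i(R_k)_{ii}g(x_i)-o(N).$$

By (3.1), $(R_k)_{ii}=(1+o(1))\kappa_k(x_i)/m$. By Chebyshev's inequality and the cited theorem, the right side is $(1-\eta)^nN\int g\,d\mu_X+o_P(N)$. Let $\eta\to0$, and apply the result also to $1-g$. □

**Proposition 6.** *Under Gaussian noise, Theorem 3 holds for the Gaussian kernel.*

*Proof.* Fix a polynomial ψ with $\psi\ge1$ on $X$. Put $t=\lceil\sqrt\ell\,\rceil$, and let Φ be the diagonal matrix with entries $\Phi_i=\exp(\ell^{2/3})\psi(x_i)^{-t}$.

*Step 1: two matrix bounds.* Multiplying each coefficient of $\sum a_iK_{x_i}$ by the $j$-th coordinate of $x_i$ amounts to applying the operator $x^{(j)}+\partial_j$ to that function. Repeated use of (3.3) gives $|B\psi^ta|\le L^{Ct}|Ba|+\varepsilon|a|$, where $\psi^t$ acts diagonally. Since $L^{Ct}\le\exp(\ell^{2/3})$,

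$$B^2\preceq2\Phi B^2\Phi+\varepsilon I.\tag{5.4}$$

Truncating the geometric series for $1/\psi$ after $\lceil N\ell^2\rceil$ terms shows that $\psi^{-t}$ is within ε of $\mathcal P_{\lfloor D/2\rfloor}$. With (K1), this gives $\|B\Phi(I-R_D)\|\le\varepsilon$.

Let $\delta=\hat a-a^*$. The event $E=\{\Omega(\delta)+|B\delta|\le L\}$ is likely. On it, $|R_D\delta|^2+|BR_D\delta|^2\le L^4$ by (3.4). Hence on $E$ we can write $B(\Phi-I)\delta=Gz$ with $|z|\le1$, where $G$ is the $m\times2m$ matrix

$$G=\sqrt2\,\big[\,L^2B(\Phi-I)(I+B^2)^{-1/2},\ \ m^{-1}I\,\big].$$

*Step 2: a change of variables.* Define $U(\mathbf y)=r+B\Phi\hat a$. By (4.1), the solution for the data $U(\mathbf y)$ is $\Phi\hat a$, with the same residual. So $U$ is a bijection of $\mathbb R^m$. By (4.2), its Jacobian is $\prod_{i\in S}\Phi_i$.

On $E$ we have $U(\mathbf y)=\mathbf y+y_0+Gz$, where $y_0=B(\Phi-I)a^*$ is fixed. If $\mathsf p$ denotes the density of $\mathbf y$, then

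$$\mathbb E\,1_E\prod_{i\in S}\Phi_i\le\sqrt e\int\sup_z\,\mathsf p(y'-y_0-Gz)\,e^{-|z|^2/2}\,dy'=\sqrt e\,\det(I+\Sigma^{-1}GG^T)^{1/2}.$$

The integral is a variant of the Wills functional [18], and it is evaluated by completing the square.

Put $\Psi=L^3\Phi$ and $W=\Psi B^2\Psi$. By (5.4),

$$I+B^2+CL^4(\Phi-I)B^2(\Phi-I)\preceq(1+m^{-2})(I+W).\tag{5.5}$$

Using $\Sigma\succeq2c_0I$ and the identity $\det(I+ZZ^T)=\det(I+Z^TZ)$, we conclude that

$$\mathbb E\,1_E\prod_{i\in S}\Phi_i\le C\left(\frac{\det(I+W)}{\det(I+B^2)}\right)^{1/2}.\tag{5.6}$$

*Step 3: convexity.* Expansion in principal minors shows that $\frac12\log\det(I+W)$ is a convex function of $(\log\Psi_i)_i$. Its gradient is the diagonal of $Q=I-(I+W)^{-1}$. So the right side of (5.6) is at most $C\exp(\sum Q_{ii}\log\Psi_i)$, and by Markov's inequality it is likely that

$$\sum_{i\in S}\log\Phi_i\le\sum_iQ_{ii}\log\Psi_i+N.\tag{5.7}$$

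By Proposition 2,

$$\operatorname{tr}Q\le N_2+\|\Psi\|^2\sum_{j>N_2}s_j^2\le N_2+1.$$

Inverting (5.5) gives $Q\succeq(1-e^{-2u})P_+-m^{-2}I$. Insert these bounds and $|S|\ge N_1$ into (5.7), and divide by $t$:

$$\sum_{i\in S}\log\psi(x_i)\ge\sum_i(P_+)_{ii}\log\psi(x_i)-\frac{(N_2-N_1+1)\ell^{2/3}+CN\log L}{t}-o(1).$$

By Lemma 5, the fraction is $O(N\ell^{-1/12}\log\ell)=o(N)$.

Up to an additive constant, every $g\in C(X)$ is a uniform limit of such functions $\log\psi$. Constants cause an error $o(N)$, since $N_1\le|S|\le N_2$. Apply the inequality to $g$ and $-g$, and use Lemma 5 and Proposition 2. □

## 6 General Noise by Coupling

Now let $\xi=\mathbf y-\mathbf f$ be the true noise, and let $\xi'$ be Gaussian noise with the same covariance. We continue to condition on $\mathbf x$.

**Lemma 6.** *There is a coupling of ξ and $\xi'$ under which $|B(\xi-\xi')|\le\varepsilon$ is likely.*

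*Proof.* Let $k=\dim\mathcal P_D\le L$. Let $w_i\in\mathbb R^k$ be the rows of a matrix whose columns are an orthonormal basis of $\operatorname{ran}R_D$. Then $\sum w_iw_i^T=I$ and $|w_i|^2\le L/m$.

Let $\mathsf p$ be the density of $\sum\xi_iw_i+\eta Z$, where $\eta=e^{-N\ell^2}$ and $Z$ is an independent standard Gaussian vector. Define $\mathsf p'$ likewise from $\xi'$. By (1.3), both Fourier transforms are bounded by

$$\exp\big(-c_0\min\{|\omega|^2,m/L\}-\eta^2|\omega|^2/2\big).$$

Take a Schwartz function χ on $\mathbb R$ with $\hat\chi=1$ on $[-1,1]$, and let $\Lambda=m^{1/20}$. For a unit vector $v$ put $\mathsf p_v=\int\mathsf p(\cdot-sv/\Lambda)\chi(s)\,ds$. The Fourier transform of $\mathsf p-\mathsf p_v$ vanishes for $|\omega|\le\Lambda$, so

$$\sup|\mathsf p-\mathsf p_v|\le C\eta^{-k}e^{-c_0\Lambda^2}.$$

This remains $o(1)$ after multiplication by the volume of the ball of radius $m$. Outside that ball both functions have $L^1$ norm $o(1)$, by Chebyshev's inequality. Hence $\|\mathsf p-\mathsf p_v\|_1=o(1)$ uniformly in $v$.

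Since $\|\partial_v\mathsf p_v\|_1\le C\Lambda$, it follows that $\|\mathsf p(\cdot-z)-\mathsf p\|_1\le o(1)+C\Lambda|z|$ uniformly in $z$. So convolution with a Gaussian of standard deviation $m^{-1/10}$ changes $\mathsf p$ by $o(1)$ in $L^1$. The same is true of $\mathsf p'$.

After this convolution, Lindeberg's replacement of one summand at a time bounds the $L^1$ distance between the two densities by $Cm^{3/10}\sum|w_i|^3=o(1)$. Therefore $\|\mathsf p-\mathsf p'\|_1\to0$. A maximal coupling makes $|R_D(\xi-\xi')|\le\eta L$ likely, and (3.4) finishes the proof. □

**Proposition 7.** *Under this coupling it is likely that the data $\mathbf f+\xi$ and $\mathbf f+\xi'$ give the same set $S$, and coefficients that differ by at most ε.*

*Proof.* For each set $S$ with $|S|\le2N$ and each sign vector, regard the following as affine functions of $\mathbf y$: the coordinates of (4.2), and the corresponding quantities $(Br)_j\pm m^{-1/2}$ for $j\notin S$. There are at most $e^{CN\ell}$ such functions.

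The gradients of the first kind have norm at least $1/\|B\|$. Those of the second kind are $(I-H)B_{\{j\}}$, and have norm at least $e^{-CN\ell}$ by (3.5). A union bound shows that, at the Gaussian data, all these functions likely have modulus at least $\exp(-N\ell^{3/2})$.

By (3.5), each of them is an $e^{CN\ell}$-Lipschitz function of $B\mathbf y$. Passing to the true data therefore changes each by at most ε, and changes no sign. By Proposition 4, the solution for the Gaussian data likely has $|S|\le2N$. Its support and signs then also satisfy (4.1) for the true data. □

*Proof of Theorems 2 and 3.* For Gaussian noise, the assertions are Propositions 2 to 6. Proposition 7 transfers them to the true noise. □

*Proof of Theorem 4.* The preceding estimates depend on $f_\rho$ only through the constants in (1.3) and (2.1). On $\mathcal B$, condition (2.1) holds with $q=c_q=1$. This gives the upper bound in (i).

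For the lower bound, let $(\mu_j',e_j')$, $j\le N'$, be the eigenpairs of $L_K$ with $\mu_j'>e^{u-\ell}$. By Proposition 2, $N'\sim N$. Draw $f_\rho=\sum c_je_j'$ with independent centered Gaussian coefficients of variance $e^u/m$. Then $f_\rho=L_Kg$ with $\mathbb E\|g\|_\rho^2\le4N'e^{-u}$, so $f_\rho\in\mathcal B$ is likely.

By (3.2), the posterior law of $(c_j)$ is likely Gaussian with covariance $(1+o(1))\sigma^2I/m$. By Anderson's inequality, every ball of squared radius $(1-\eta)\sigma^2N/m$ has posterior mass $o(1)$. This proves (i).

For (ii), keep the notation of Section 3 corresponding to $\lambda=1/m$. By (K3) and Proposition 2, $L_K$ has an eigenpair $(\mu,e)$ with $2m^{-\theta'/2}\le\mu\le m^{-\theta/2-c}$. By (3.2), $\|e\|_\infty\le L$. Take $f_\rho=\mu e\in\mathcal B$. Comparison with $\alpha=0$ in (1.1), now with $\lambda=m^{-\theta}$, gives

$$\|f_{\mathbf z,\lambda}\|_{\mathbf x}^2+\lambda\sum|\alpha_i|\le\frac2{\sqrt m}|R_D\mathbf y|\,\|f_{\mathbf z,\lambda}\|_{\mathbf x}+\varepsilon|\mathbf y|\sum|\alpha_i|.$$

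So $\lambda\sum|\alpha_i|=O_P(\mu^2+L/m)$, and

$$\langle f_{\mathbf z,\lambda},e\rangle_\rho=\mu\sum\alpha_ie(x_i)=o_P(\mu).$$

Thus $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\ge\mu/2$ is likely. □

*Proof of Theorem 1.* A function $L_Kg$ is a uniform limit of elements of $\mathcal H_0$ of norm at most $\|g\|_\rho$. Hence (2.1) holds with $q=1$. Apply Proposition 1, and Theorems 2 and 3 with $\theta=1$. □

## 7 Appendix

We prove Proposition 1. For eigenvalue asymptotics of this kind in one variable, see [12].

*Conditions (K1) and (K2).* All the kernels considered have the Fourier description of Section 5.1, with $\gamma=2$ for the Gaussian. Let $\|f\|_K\le1$. The frequencies $|\omega|>ck$ contribute at most $C\exp(-c'k^\gamma)$ to $f$. For small $c$, the rest is within $Ce^{-k}$ of its Taylor polynomial of degree $k$ on $X$. This gives (K1).

For (K2), let $\Delta=\operatorname{diam}X$ and note that $k\le C\delta^{-n}$. Fix χ with $\chi(0)=1$ and with $\hat\chi$ bounded and compactly supported. The function

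$$f_j(x)=\chi(x-t_j)\prod_{i\ne j}\frac{\sin\big((x-t_i)\cdot(t_j-t_i)/(k\Delta^2)\big)}{\sin\big(|t_j-t_i|^2/(k\Delta^2)\big)}$$

equals 1 at $t_j$ and vanishes at the other points. Its spectrum lies in a fixed ball, so $\|f_j\|_K\le\delta^{-Ck}$. Hence $|a_j|\le\delta^{-Ck}\|\sum a_iK_{t_i}\|_K$ for each $j$, which gives (K2).

*The Gaussian count.* By (5.3), Lemma 1 and the min-max principle, for each fixed $\eta\in(0,1)$ and large ℓ,

$$\dim\mathcal P_{\lfloor(1-\eta)\ell/\log\ell\rfloor}\le\mathcal N(\ell)\le\dim\mathcal P_{\lceil(1+\eta)\ell/\log\ell\rceil}.$$

*Order $\gamma<1$.* Let $V(\ell)=(2\pi)^{-n}\operatorname{vol}\{\omega:b|\omega|^\gamma\le\ell\}$. By Landau's concentration estimate [13], the functions with spectrum in $\{b|\omega|^\gamma\le(1-\eta)\ell\}$ contain a space of dimension $(1-o(1))|X|V((1-\eta)\ell)$ on which $\int_Xf^2\ge\frac12\int_{\mathbb R^n}f^2$. On this space $\|f\|_{dx}^2>e^{-\ell}\|f\|_K^2$ for $f\ne0$. Thus $\liminf\mathcal N(\ell)/V(\ell)\ge|X|$.

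Conversely, let $Q\subset Q'$ be concentric closed cubes with $|Q'|=(1+\eta)|Q|$. Take a cutoff χ that equals 1 on $Q$, is supported in $Q'$, and satisfies $|\hat\chi(\omega)|\le C\exp(-|\omega|^{\gamma'})$ with $\gamma<\gamma'<1$. Cauchy–Schwarz and the subadditivity of $|\omega|^\gamma$ give

$$|\widehat{\chi f}(\omega)|\le Ce^{-(1-\eta)b|\omega|^\gamma/2}\|f\|_K.$$

Truncate the Fourier series of $\chi f$ on $Q'$ at $b|\omega|^\gamma\le\ell/(1-\eta)^2$. Since $\|e_j\|_K\le e^{\ell/2}$ for $j\le\mathcal N(\ell)$, all these $e_j$ are within $o(1)$ on $Q\cap X$ of a single space of dimension $(1+O(\eta))|Q|V(\ell)$. By Bessel's inequality,

$$\sum_{j\le\mathcal N(\ell)}\int_{Q\cap X}e_j^2\,dx\le(1+O(\eta))|Q|V(\ell)+o(\mathcal N(\ell)).$$

Covering $X$ by cubes yields $\mathcal N(\ell)\sim|X|V(\ell)$. The same inequality shows that every weak limit of the normalized measures is at most $dx/|X|$ on $X$. Having mass 1, it equals $dx/|X|$.

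*Order $\gamma=1$.* For a class $\mathcal F$ of complex functions, let $\mathsf n(\mathcal F,\ell)$ be the least dimension of a space that approximates $\mathcal F$ within $e^{-\ell}$ in $C(X)$. Let $\mathcal F_K$ be the unit ball of $\mathcal H_K$. By (K1) and Lemma 1, $\mathsf n(\mathcal F_K,\ell)$ lies between the values $\mathcal N(2\ell\pm C\log\ell)$. So it suffices to show that $\ell^{-n}\mathsf n(\mathcal F_K,\ell)$ has a positive finite limit.

We use the solution of Kolmogorov's width problem [14, 15]. It states that if $\mathcal U\subset\mathbb C^n$ is a strictly hyperconvex domain, and $Y\subset\mathcal U$ is compact, holomorphically convex and not pluripolar, then the Kolmogorov widths $d_k$ of the unit ball of $H^\infty(\mathcal U)$ in $C(Y)$ satisfy $-\log d_k\sim ck^{1/n}$ with $0<c<\infty$.

Let $\mathcal F_T$ consist of the holomorphic functions on the tube $|\operatorname{Im}z|<b/2$ that are bounded by 1 and $T$-periodic in each variable. The map $z\mapsto(e^{2\pi iz_j/T})_j$ sends the tube onto the strictly hyperconvex domain $\{\sum\log^2|\zeta_j|<(\pi b/T)^2\}$. It sends $X$ onto a compact subset of the unit torus with nonempty relative interior, and such a set is holomorphically convex and not pluripolar. Therefore $\mathsf n(\mathcal F_T,\ell)\sim c_T\ell^n$ with $0<c_T<\infty$.

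A function in $\mathcal F_T$ has Fourier coefficients of modulus at most $e^{-b|\nu|/2}$. Truncate its series at $|\nu|\le C\ell$, with error $e^{-2\ell}$, and multiply by a fixed band-limited Schwartz function that is positive on $X$. The product has $\mathcal H_K$ norm $e^{o(\ell)}$. Hence

$$\mathsf n(\mathcal F_T,\ell-o(\ell))\le\mathsf n(\mathcal F_K,\ell).$$

Conversely, truncate $f\in\mathcal F_K$ at $|\omega|\le C\ell$, again with error $e^{-2\ell}$. The result is bounded by $e^{o(\ell)}$ on the tube. Multiply it by $e^{-\eta\ell\,z\cdot z}$ and sum the translates by $T\mathbb Z^n$. For $T=T(\eta)$ large, the sum belongs to $e^{C\eta\ell}\mathcal F_T$ and differs from $e^{-\eta\ell|x|^2}f$ by $O(e^{-2\ell})$ on $X$. Hence

$$\mathsf n(\mathcal F_K,(1-C\eta)\ell)\le\mathsf n(\mathcal F_T,\ell),$$

with $C$ independent of η and $T$.

The lower and upper limits of $\ell^{-n}\mathsf n(\mathcal F_K,\ell)$ thus lie in $[c_T,(1-C\eta)^{-n}c_T]$. Letting $\eta\to0$ shows that they agree. In all three cases the asymptotic formula implies (K3). □
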